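\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\hG}{\widehat{\bm{G}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The theoretical limit of $l_1$ recovery\\ for locally tree-like sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how few measurements the $l_1$-norm minimization needs for the perfect recovery when the sparse measurement matrix is designed optimally. The signal has $N$ independent entries, non-zero with probability $\rho\le 1/2$ and with unbiased signs. The $M\times N$ matrix has bounded degrees, is locally tree-like, and has on average at most $j\ge3$ non-zero entries per column. Its graph and its real entries are otherwise arbitrary. We prove that the least achievable rate $M/N$ as $N\to\infty$ equals $j\rho(\rho^{-1/j}-1)$ up to absolute constant factors. When $j\to\infty$ and $\rho^{1/j}\to0$, it is asymptotic to $(j/2e)\rho^{1-1/j}$. This optimum is attained by explicit matrices whose columns carry geometrically graded entries, and their signals can be computed to any fixed relative accuracy in nearly linear time. Regular matrices with non-zero entries $\pm1$ need asymptotically $e$ times as many measurements.
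\end{abstract}

\section{Introduction}
In compressed sensing (CS), a signal of length $N$ with a fraction $\rho$ of non-zero entries is inferred from $M=\alpha N$ linear measurements. For dense Gaussian matrices, the $l_1$-norm minimization succeeds up to the Donoho--Tanner weak threshold, which reads $\alpha\sim2\rho\log(1/\rho)$ for small $\rho$ \cite{DT}.

Matrices with only $j=O(1)$ non-zero entries per column are much cheaper to use. Kabashima and Wadayama \cite{KW} derived a recovery algorithm for them from belief propagation and observed a threshold numerically. They closed with two problems: finding the theoretical limit of the perfect recovery with sparse matrices, and designing better matrices. Experiments with $j=8$ are hard to distinguish from the dense threshold \cite{BGIKS}, so it is not evident that sparsity has a price.

Earlier studies give guarantees for particular matrices. Dimakis et al.\ \cite{DSV} transferred results on linear programming (LP) decoding to CS with binary matrices. The criterion of \cite{KV} then shows that $\alpha=O(j\sqrt\rho)$ suffices, and this method was refined in \cite{ADS,KTDH}. For decoders other than $l_1$, Zhang and Pfister \cite{ZP} found the scalings $\alpha\asymp\rho^{1-1/j}$ and $\alpha\asymp\rho$ for two verification rules on regular ensembles. The former also occurs in sparse group testing \cite{GGJZ}. Two issues have stood in the way of a limit for $l_1$:
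\begin{itemize}
\item Lower bounds valid for general matrices assume the recovery of {\em all} sparse signals \cite{FPRU} or a stability guarantee \cite{DIPW}. They do not apply to the noiseless recovery of typical signals, where one real measurement can carry unlimited information.
\item The reduction to LP decoding ignores the signs of the signal and extracts no gain from the values of the matrix entries.
\end{itemize}
We resolve both issues for locally tree-like matrices of bounded degree, the class on which belief propagation is founded, and signals with unbiased signs. We find the limit up to absolute constants for all $j\ge3$ and $\rho\le1/2$, and with its exact leading constant for $1\ll j\ll\log(1/\rho)$. In the latter regime, the values of the entries are worth exactly a factor of $e$ over regular $\pm1$ matrices.

The next section sets up the problem and states the theorems. Section III constructs the matrices. Section IV proves that no design in the class does better. The final section is a summary.

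\section{The problem setting}
The entries of $\bx^0\in\mathbb{R}^N$ are drawn independently from $(1-\rho)\delta(x)+\rho\widetilde P(x)$, where $\widetilde P$ gives mass $1/2$ to each open half-line. We write $s_i=\sgn x_i^0\in\{0,\pm1\}$. Given $\bF\in\mathbb{R}^{M\times N}$ and $\by=\bF\bx^0$, {\em perfect recovery} means that $\bx^0$ is the unique solution of
\begin{equation}
\mathop{\rm minimize}_{\bx}\ \|\bx\|_1\quad\text{subject to}\quad\bF\bx=\by. \label{L1}
\end{equation}
The graph of $\bF$ joins row $\mu$ to column $i$ when $F_{\mu i}\ne0$. The neighbors of $i$ and $\mu$ form the sets $\cM(i)$ and $\cI(\mu)$. A sequence of matrices with $N\to\infty$ is {\em tree-like} if its degrees are bounded and it has $o(N)$ cycles of each fixed length. The entries are unrestricted and may depend on $N$. Typical members of the usual regular, irregular, protograph and spatially coupled ensembles of bounded degree are tree-like.

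Let $\alpha_j(\rho)$ be the infimum of $\lim M/N$ over tree-like sequences that have at most $jN$ non-zero entries and give perfect recovery with probability tending to one. Let $\alpha_j^{\pm}(\rho)$ be the same infimum over $(j,k)$-regular matrices with non-zero entries $\pm1$, where the row weight $k$ is free. Below, $c$ and $C$ denote positive absolute constants that may change between occurrences, and logarithms are natural.

\begin{theorem}\label{order}
For all integers $j\ge3$ and all $0<\rho\le1/2$,
\[
c\,j\rho\,(\rho^{-1/j}-1)\le\alpha_j(\rho)\le C\,j\rho\,(\rho^{-1/j}-1).
\]
\end{theorem}

\begin{theorem}\label{sharp}
If $j\to\infty$ and $\rho^{1/j}\to0$, then
\[
\alpha_j(\rho)\sim\frac{j}{2e}\,\rho^{1-1/j},\qquad
\alpha_j^{\pm}(\rho)\sim\frac{j}{2}\,\rho^{1-1/j}.
\]
\end{theorem}

For fixed $j$, the best tree-like design thus tolerates a density of order $\alpha^{j/(j-1)}$ as $\alpha\to0$. Within this class, a column weight of order $\log(1/\rho)$ is necessary and sufficient for coming within a constant factor of the Donoho--Tanner rate. No column weight improves on that rate by more than a constant factor.

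\section{Matrix design}
\subsection{Construction}
Fix an integer $d$ and positive weights $w_1,\dots,w_j$ of sum one. Following Margulis \cite{Margulis}, choose matrices $\gamma_{n,a}\in SL_2(\mathbb{Z})$, $1\le n\le d$, $1\le a\le j$, that freely generate a free group. For a large prime $q$, index the rows by $g\in SL_2(\mathbb{Z}/q)$ and the columns by pairs $(g,n)$. Column $(g,n)$ has the entry $w_a$ in row $g\gamma_{n,a}$ for each $a$.

Every row has $d$ entries of each type $a$, so $k=jd$ and $\alpha=1/d$. A cycle yields a reduced word of the same length that equals the identity modulo $q$ but not over $\mathbb{Z}$. Such a word has an entry of modulus at least $q-1$. Hence the girth is $\Omega(\log N)$.

The following picture motivates the design. A row contains a non-zero signal entry of a given sign with probability about
\[
p=k\rho/2=j\rho/(2\alpha).
\]
A zero entry looks non-zero when this happens in all of its $j$ rows, which suggests the condition $p^j\lesssim\rho$. With widely spread weights, each of these $j$ non-zero entries must also have a weight at least as large as that of the zero entry. This suggests an extra factor $j!/j^j\approx e^{-j}$. Widely spread entries were used for a related purpose, with a different decoder and non-negative signals, in \cite{LZZ}.

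\subsection{Analysis by message passing}
Put $\omega_a=w_a/(1-w_a)$, with minimum $\omega_-$ and maximum $\omega_+$. For real numbers $b_a$ with $\sum_aw_ab_a=0$, put
\[
\varphi(u)=\frac1j\sum_ae^{ub_a},\qquad\Phi=\prod_a\varphi(\omega_a)^{1/j}.
\]

\begin{proposition}\label{ach}
For $R>1$ and $0<\epsilon<1$ there are $p_0,c_0\in(0,1)$, depending only on $R$ and $\epsilon$, with the following property. Suppose that
\begin{gather}
\omega_+<R\omega_-,\quad\omega_+^2<\tfrac34\omega_-,\quad\textstyle\sum_a\omega_a<2,\nonumber\\
\omega_+\max_a|b_a|<R, \label{shape}
\end{gather}
that $p\le p_0$, and that $(e^{2\epsilon}\Phi p)^j<c_0\rho$. Then, with probability tending to one, every $\bx$ satisfies
\begin{equation}
\frac{\|\bx-\bx^0\|_1}{K_1}\le\|\bx\|_1-\|\bx^0\|_1+K_2\log N\,\|\bF\bx-\by\|_1, \label{stable}
\end{equation}
where $K_1,K_2>0$ do not depend on $N$. In particular, perfect recovery holds.
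\end{proposition}

The proof uses an attenuated min-sum recursion, in the spirit of \cite{KV,ADS,JP}. The offsets $b_a$ let it profit from the weights.

\begin{proof}
Multiply all $\omega_a$ by a factor $\beta>1$, keeping their names, and set $\Theta=\frac{7}{6\omega_-}\log(1/p)$. We take $\beta$ so close to one that the strict hypotheses persist and $(\beta-1)\Theta\le1/2$. For small $p_0$ we have $\Theta\ge\max(1,|b_a|)$. An edge $(\mu,i)$ of type $a$ carries $\omega_{\mu i}=\omega_a$ and $b_{\mu i}=b_a$.

For $\sigma=\pm1$, define non-negative messages by $Z^\sigma_{i\to\mu}(0)=0$ and
\[
X^\sigma_{\mu\to i}(t)=\max_{l\in\cI(\mu)\setminus i}Z^{-\sigma}_{l\to\mu}(t).
\]
If $s_i=-\sigma$, let $Z^\sigma_{i\to\mu}(t+1)$ be
\begin{equation}
\Theta+b_{\mu i}+\sum_{\nu\in\cM(i)\setminus\mu}\omega_{\nu i}X^\sigma_{\nu\to i}(t). \label{case1}
\end{equation}
Otherwise let it be the positive part of
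\begin{equation}
1+\sum_{\nu\in\cM(i)\setminus\mu}\omega_{\nu i}\bigl(X^\sigma_{\nu\to i}(t)-\Theta\bigr). \label{case2}
\end{equation}
Put $Z_*=(2/\omega_+)\log N$ and stop at the least $t_*$ with $\beta^{t_*-1}\ge8Z_*$. As $t_*=O(\log\log N)$ is far below the girth, $s_i$ and the messages entering one update are independent.

\underline{1) Size of the messages.} Let $\eta=\epsilon/(6R)$ and $c_0=\eta e^{-1-R}/2$. We show by induction that each message $X$ obeys
\begin{equation}
\E e^{uX}\le1+\eta+e^\epsilon p\,\varphi(u)e^{u\Theta}\quad(0\le u\le\omega_+). \label{mgf}
\end{equation}
This is clear at $t=0$. Assume it at time $t$, and note that $u<1$ and $e^{-R}\le\varphi(u)\le e^R$ in this range.

At $u_0=3\omega_-/4$ we have $pe^{u_0\Theta}=p^{1/8}$, so $\E e^{u_0X}\le e^{2\eta}$ for small $p_0$. Since $u\omega_a\le u_0$, Jensen's inequality gives
\[
\prod_\nu\E e^{u\omega_{\nu i}X_{\nu\to i}}\le\exp(4\eta u/u_0)\le e^\epsilon .
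\]
Thus the case (\ref{case1}) contributes at most $(\rho/2)e^{\epsilon+u(\Theta+b_{\mu i})}$ to $\E(e^{uZ}-1)$.

Again for small $p_0$, eq.\ (\ref{mgf}) gives
\[
\E e^{\omega_a(X-\Theta)}\le2p^{7/6}+e^\epsilon p\varphi(\omega_a)\le e^{2\epsilon}p\varphi(\omega_a).
\]
In the other case, $e^{uZ}-1$ is at most the exponential of (\ref{case2}). That case therefore contributes at most
\[
e^{1+R}(e^{2\epsilon}p)^{j-1}\Phi^j\le e^{1+R}c_0\rho/p=\eta/k .
\]
Inserting both contributions into $e^{uX}\le1+\sum_l(e^{uZ_l}-1)$ proves eq.\ (\ref{mgf}) at time $t+1$.

By Markov's inequality and a union bound, all messages $X$ up to time $t_*$ are at most $Z_*$ with probability tending to one. Each $Z$ is bounded by some $X$, so the same holds for them. We work on this event.

\underline{2) Consequence for the recovery.} Let $\bv=\bx-\bx^0$, let $\sigma_i=\pm1$ be a sign of $v_i$, and let $B=\{i:s_i=-\sigma_i\}$. Consider
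\[
A_t=\sum_{\mu,i}F_{\mu i}|v_i|\,Z^{\sigma_i}_{i\to\mu}(t).
\]
Because $(1-w_a)\omega_a=\beta w_a$ and $\sum_aw_ab_a=0$, the quantity
\[
\sum_\mu F_{\mu i}\bigl(Z^{\sigma_i}_{i\to\mu}(t+1)-\beta X^{\sigma_i}_{\mu\to i}(t)\bigr)
\]
equals $\Theta$ for $i\in B$ and is at least $1/2-\Theta$ for $i\notin B$.

In a row $\mu$, let $m^\pm$ be the sum of $F_{\mu i}|v_i|$ over the neighbors with $\sigma_i=\pm1$. Let $z^\pm$ be the largest $Z^{\pm}_{i\to\mu}(t)$ among them, or zero if there are none. Then
\begin{align*}
\sum_iF_{\mu i}|v_i|X^{\sigma_i}_{\mu\to i}(t)&\ge m^+z^-+m^-z^+\\
&\ge m^+z^++m^-z^--Z_*|(\bF\bv)_\mu| .
\end{align*}
Together these give $A_{t+1}\ge\beta A_t+\Sigma-\beta Z_*\|\bF\bv\|_1$, where
\[
\Sigma=\tfrac14\|\bv\|_1-(\Theta-\tfrac14)\bigl(\|\bv_{B^c}\|_1-\|\bv_B\|_1\bigr).
\]
As $A_0=0$ and $A_{t_*}\le Z_*\|\bv\|_1$, the choice of $t_*$ forces
\[
\Sigma-\beta Z_*\|\bF\bv\|_1\le\|\bv\|_1/8 .
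\]
Finally, $\|\bv_{B^c}\|_1-\|\bv_B\|_1\le\|\bx\|_1-\|\bx^0\|_1$. This yields eq.\ (\ref{stable}).
\end{proof}

\subsection{Choice of the entries}
{\em Equal weights.} For $w_a=1/j$ and $b_a=0$, the conditions (\ref{shape}) hold with $R=2$ for every $j\ge3$, and $\Phi=1$.

{\em Graded weights.} For a constant $Q>1$, take
\[
w_a\propto Q^{a/j},\qquad b_a=\epsilon\,(j-1/w_a).
\]
Then $\sum_aw_ab_a=0$, and the conditions (\ref{shape}) hold with $R=2Q$ for large $j$. As $j\to\infty$, Riemann sums give
\[
\log\Phi\to\epsilon+\int_0^1\log\Bigl(\int_0^1e^{-\epsilon Q^{x-y}}dy\Bigr)dx .
\]
The inner integral is at most one and tends to $1-x$ as $Q\to\infty$. Since $\int_0^1\log(1-x)dx=-1$, Fatou's lemma provides $Q=Q(\epsilon)$ such that $\Phi\le e^{-1+2\epsilon}$ for all large $j$.

Let $\Phi_0$ be $1$ for equal weights and $e^{-1+2\epsilon}$ for graded weights. Take the largest $d$ for which $p=jd\rho/2$ is at most $e^{-3\epsilon}\Phi_0^{-1}(c_0\rho)^{1/j}$. As $\rho^{1/j}\to0$, we have $p\to0$ and $d\to\infty$, uniformly in $j\ge3$. Proposition \ref{ach} then gives perfect recovery at the rate
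\begin{equation}
\alpha=(1+o(1))\,e^{3\epsilon}\,\Phi_0\,c_0^{-1/j}\,\frac j2\,\rho^{1-1/j}. \label{upper}
\end{equation}

\subsection{Computational cost}
Let $f(\bx)=\|\bx\|_1+K_2\log N\,\|\bF\bx-\by\|_1$. Equation (\ref{stable}) says that $f(\bx)-f(\bx^0)\ge\|\bx-\bx^0\|_1/K_1$, so the standard restart method applies \cite{RBA}.

For a convex function that is $K$-Lipschitz in the $l_1$-norm, $t$ steps of mirror descent on an $l_1$-ball of radius $D$ reach the minimum within $O(KD\sqrt{\log N/t})$ \cite{BT}. Here $K=O(\log N)$. Hence $O(\log^3N)$ steps replace a ball containing $\bx^0$ by one of half the radius. We start from the ball of radius $f(\bm0)$ about the origin, noting that $\|\bx^0\|_1\le f(\bm0)\le K_2\log N\,\|\bx^0\|_1$.

For a fixed design, relative $l_1$ error $\varepsilon$ is thus reached after $O(\log^3N\,\log(\varepsilon^{-1}\log N))$ updates, each of cost $O(N)$.

\section{Limits of all designs}
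Fix a tree-like sequence with $M/N\to\alpha<1/5$ that gives perfect recovery with probability tending to one at a density $\rho_1\le1/2$. Necessarily $\alpha>0$, since otherwise most columns vanish. We work with signs $s_i$ of a density $\rho<\rho_1$, and let $\rho\uparrow\rho_1$ at the end.

\subsection{Localization of the Lagrange multipliers}
The multipliers of eq.\ (\ref{L1}) depend on the whole signal, and $\bF$ may be arbitrarily ill-conditioned. We first remove both difficulties. Put $\delta=(\rho_1-\rho)/(1-\rho)$, $J(\pm1)=\{\pm1\}$ and $J(0)=[-1+\delta,1-\delta]$.

\begin{lemma}\label{local}
After rescaling the rows and deleting at most $5M+o(N)$ columns, one obtains matrices $\bG$ of diverging girth with $\sum_iG_{\mu i}^2\le5$ and the following property. There are variables $\Lambda_\mu$, each an odd function of the signs within distance $L$ of $\mu$, such that $U_i=\sum_\mu G_{\mu i}\Lambda_\mu$ satisfies
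\begin{equation}
\sum_i\E\dist(U_i,J(s_i))=o(N),\quad\sum_\mu\E\Lambda_\mu^2\le6N. \label{defect}
\end{equation}
The radius $L$ can be kept below any prescribed sequence tending to infinity.
\end{lemma}

\begin{proof}
Let $\bm s^1$ be a sign pattern of density $\rho_1$. Obtain $\bm s$ from it by keeping each entry independently with probability $\rho/\rho_1$. By LP duality, with probability $1-o(1)$ there is $\bm\lambda$ such that $\bm u=\bF^{\rm T}\bm\lambda$ has $\|\bm u\|_\infty\le1$ and $u_i=s^1_i$ whenever $s_i^1\ne0$. Choose $\bm\lambda$ as an odd function of $\bm s^1$, equal to zero when no such vector exists.

\underline{1) Scaling.} Attach to each row six auxiliary columns, each with a single non-zero entry. We take these entries so small that $\|\bm u\|_\infty\le1$ still holds for all patterns. Put $\kappa_i(\bz)=\sum_\mu e^{z_\mu}F_{\mu i}^2$, and let $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\log x$ for $x\ge1$. The $C^1$ function
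\[
\sum_i\psi(\kappa_i(\bz))-5\sum_\mu z_\mu
\]
tends to infinity with $\|\bz\|$, owing to the auxiliary columns. At a minimizer, the matrix
\[
\widehat G_{\mu i}=e^{z_\mu/2}F_{\mu i}\big/\sqrt{\max(1,\kappa_i)}
\]
has rows of squared norm $5$ and columns of norm at most one. Hence at most $5M$ columns have $\kappa_i>1$. With $\xi_\mu=e^{-z_\mu/2}\lambda_\mu$, we have $\|\hG^{\rm T}\bm\xi\|_2^2\le N+6M\le3N$.

To obtain $\bG$, delete from $\hG$ the auxiliary columns, the columns with $\kappa_i>1$, and the $o(N)$ columns on cycles shorter than a slowly diverging length. On the remaining columns, $\bG^{\rm T}\bm\xi=\bm u$.

\underline{2) Small eigenvalues are few.} Let $\bv$ be supported on the rows of a ball that remains a tree when enlarged by one step, and root this tree at its center row. Split each coordinate of $\hG^{\rm T}\bv$ into the term of the parent row and the terms of the child rows. The first parts form a vector of norm at least $2\|\bv\|_2$, because a row has at most one parent column. The second parts form a vector of norm at most $\|\bv\|_2$, by Cauchy--Schwarz. So $\|\hG^{\rm T}\bv\|_2\ge\|\bv\|_2$.

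The matrix $\bm A=\hG\hG^{\rm T}$ has bounded norm. For a fixed polynomial $P$, the last inequality applies to all but $o(N)$ columns of $P(\bm A)$. Therefore
\[
\operatorname{tr}\bigl[P(\bm A)^2(\bm A-\bm I)\bigr]\ge-o(N).
\]
Let $P$ approximate, uniformly on an interval containing the spectra, a continuous function equal to one on $[0,1/2]$ and zero on $[1,\infty)$. It follows that the spectral projection $\bm\Pi$ of $\bm A$ for $[0,1/2]$ has rank $o(N)$.

Put $\bm\xi'=(\bm I-\bm\Pi)\bm\xi$ and $\bm\zeta=\hG^{\rm T}\bm\Pi\bm\xi$. Then $u_i=(\bG^{\rm T}\bm\xi')_i+\zeta_i$, with $\|\bm\xi'\|_2^2\le6N$, $\|\bm\zeta\|_2^2\le3N$ and $\E\bm\zeta=0$.

\underline{3) Conditioning on balls.} Let $\cF_{v,L}$ be generated by the signs $s_i$ within distance $L$ of a vertex $v$ in the graph of $\bG$. For fixed $L$, the balls split into a bounded number $C_L$ of families of disjoint balls. By Bessel's inequality, every centered variable $Y$ thus satisfies
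\[
\sum_i\E\bigl(\E[Y|\cF_{i,L}]^2\bigr)\le C_L\,\E Y^2 .
\]
Expand $\bm\zeta$ in an orthonormal basis of the range of $\hG^{\rm T}\bm\Pi$, and apply this to each coefficient. Two uses of Cauchy--Schwarz give
\[
\sum_i\E\bigl|\E[\zeta_i|\cF_{i,L}]\bigr|\le\sqrt{3C_LN\operatorname{rank}\bm\Pi}=o(N).
\]

Set $\Lambda_\mu=\E[\xi'_\mu|\cF_{\mu,L}]$, which is odd and obeys the second bound in (\ref{defect}). Martingale increments are orthogonal, so some $L\in\{2,4,\dots,2n\}$ satisfies
\[
\sum_\mu\E\bigl(\E[\xi'_\mu|\cF_{\mu,L+2}]-\Lambda_\mu\bigr)^2\le6N/n .
\]
For adjacent $\mu$ and $i$ we have $\cF_{\mu,L}\subset\cF_{i,L+1}\subset\cF_{\mu,L+2}$. Consequently,
\[
\sum_i\E\bigl|U_i-\E[u_i|\cF_{i,L+1}]\bigr|=O(N/\sqrt n)+o(N).
\]
If $s_i\ne0$, then $u_i=s_i$ outside the failure event. Given $\bm s$ with $s_i=0$, the sign $s_i^1$ takes each of the values $\pm1$ with probability $\delta/2$, and these two contributions to the mean of $u_i$ cancel. Thus $\E[u_i|\cF_{i,L+1}]$ lies in $J(s_i)$ up to a mean error no larger than the failure probability. Letting $n\to\infty$ slowly finishes the proof.
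\end{proof}

\subsection{Counting the multipliers}
Our next tool is a variant of the entropy inequalities for local rules on trees, in which the signs $s_i$ cost no entropy. The proof by random lifts follows Backhausz et al.\ \cite{BGH}, who build on the work of Bowen \cite{Bowen}.

\begin{lemma}\label{entropy}
Let the vertices of a finite bipartite graph of girth above $2L+3$ carry independent variables, that of column $i$ being $s_i$. Let $Y_\mu$ be a finite-valued function of the variables within distance $L$ of row $\mu$. For any functions $g_i(s_i,(Y_\mu)_{\mu\in\cM(i)})$ with values in $[-\infty,\infty)$,
\[
\sum_i\E g_i\le\sum_\mu H(Y_\mu)+\sum_i\log\E^*e^{g_i}.
\]
Here $H$ is the entropy, and $*$ means that all arguments are drawn independently from their marginal laws.
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Replace each vertex by $n$ copies and each edge by an independent uniform perfect matching. Give the copies fresh independent variables and apply the rules $Y_\mu$. Balls of radius $L+1$ are unchanged by the lift. So, by the law of large numbers, the following holds with probability tending to one as $n\to\infty$. The labels on the copies of each $\mu$ have an empirical law within $o(1)$ of that of $Y_\mu$, and the sum $S$ of the $g_i$ over all copies is $n\sum_i\E g_i+o(n)$.

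There are at most $\exp(n\sum_\mu H(Y_\mu)+o(n))$ labelings with such empirical laws. Fix one. Along each edge, the copies of $i$ see an independent uniform permutation of a fixed list. This is an independent sample from the empirical law of the list, conditioned on having that law exactly. The condition has probability at least $(n+1)^{-m}$ for an alphabet of size $m$ \cite[Sec.~11.1]{CT}. Hence, for this labeling,
\[
\E e^S\le\exp\Bigl(n\sum_i\log\E^*e^{g_i}+o(n)\Bigr).
\]
Markov's inequality and a union bound give the claim.
\end{proof}

In this and the next two subsections, we add to each $\Lambda_\mu$ an independent Gaussian of vanishing variance. This preserves the first bound in (\ref{defect}) and removes atoms. Let $N'$ be the number of columns of $\bG$, and let $j_i$ and $k_\mu$ be its column and row weights. Empty rows are ignored.

Write $\sigma_{\mu i}=\sgn G_{\mu i}$. For $\sigma=\pm1$, let $n_\mu^\sigma$ count the $i\in\cI(\mu)$ with $\sigma_{\mu i}s_i=\sigma$, and put
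\[
p_\mu=\E n_\mu^\sigma=k_\mu\rho/2,\qquad\pi_\mu=\Pb(n_\mu^\sigma\ge1)\le p_\mu .
\]
By oddness, the law of $(n_\mu^\sigma,\sigma\Lambda_\mu)$ does not depend on $\sigma$. On the event $n^\sigma_\mu\ge1$, write $\sigma\Lambda_\mu=\phi_\mu(T^\sigma_\mu)$, where $\phi_\mu$ is increasing and $T_\mu^\sigma$ is a standard exponential variable given this event. Define
\begin{gather*}
\Omega_i=\Bigl\{\bm t\in(0,\infty)^{\cM(i)}:\sum_\mu|G_{\mu i}|\phi_\mu(t_\mu)>1-\frac\delta2\Bigr\},\\
V_i=\Bigl(\prod_{\mu\in\cM(i)}\pi_\mu\Bigr)\int_{\Omega_i}e^{-\sum_\mu t_\mu}\,d\bm t .
\end{gather*}
The set $\Omega_i$ is closed under increasing coordinates. The number $V_i$ is the probability that column $i$ would look positive if its rows were independent. The next lemma says that the multipliers cannot avoid many such events.

\begin{lemma}\label{volume}
If $j'\ge2$ and $\sum_ij_i\le(j'+o(1))N'$, then
\[
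\frac1{N'}\sum_ie^{-j_i/j'}V_i\le4j'^2\rho+o(1).
\]
\end{lemma}

\begin{proof}
For both signs $\sigma$, let $Y_\mu$ record whether $n_\mu^\sigma\ge1$ and, if so, the integer $\min(\lfloor j'T_\mu^\sigma\rfloor,K)$. This integer has mean at most $j'$, and so has entropy at most $1+\log(j'+1)$. Therefore
\begin{align*}
H(Y_\mu)&\le2\pi_\mu\bigl[\log(1/\pi_\mu)+2+\log(j'+1)\bigr]\\
&\le2p_\mu\bigl[\log(1/\pi_\mu)+2j'\bigr].
\end{align*}

Let $\mathcal E_i$ be the event that each $\mu\in\cM(i)$ records an integer for the sign $\sigma_{\mu i}$, and that these integers divided by $j'$ form a point of $\Omega_i$. This event implies $U_i>1-\delta/2$. By eq.\ (\ref{defect}), $\sum_i\Pb(s_i=0,\mathcal E_i)=o(N)$ uniformly in $K$. On the other hand, a point of $\Omega_i$ shifted up by $1/j'$ in every coordinate stays in $\Omega_i$ after rounding down. Hence
\[
\lim_{K\to\infty}\Pb^*(\mathcal E_i)\ge e^{-j_i/j'}V_i .
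\]

Choose $a$ with $(1-\rho)(1-e^{-a})=1/2$. For $s_i=0$, let $g_i=-a$ on $\mathcal E_i$ and $g_i=0$ elsewhere. For $s_i\ne0$, let $g_i=\sum_{\mu\in\cM(i)}\log(1/\pi_\mu)$ if $n_\mu^{\sigma_{\mu i}s_i}\ge1$ for all $\mu\in\cM(i)$, and $g_i=-\infty$ otherwise. The last case never occurs under the true law. We get
\begin{gather*}
\E^*e^{g_i}=1-\Pb^*(\mathcal E_i)/2,\\
\sum_i\E g_i=\sum_\mu2p_\mu\log(1/\pi_\mu)-o(N).
\end{gather*}
In Lemma \ref{entropy} the terms $\log(1/\pi_\mu)$ cancel. What remains is $\sum_i\Pb^*(\mathcal E_i)\le4j'\rho\sum_ij_i+o(N)$.
\end{proof}

\subsection{Arbitrary entries}
\begin{proposition}\label{general}
If $\bF$ has at most $jN$ non-zero entries and $j'=j/(1-5\alpha)$, then
\[
2e\Bigl(1+\sqrt{\alpha/(j\rho)}\Bigr)^2\ge(4ej'^2\rho)^{-1/j'} .
\]
\end{proposition}

\begin{proof}
Choose a column $i$ of $\bG$ uniformly and condition on $s_i=1$. With probability $1-o(1)$, the point $(T_\mu^{\sigma_{\mu i}})_\mu$ lies in $\Omega_i$, and then so does the whole orthant above it. On this event $e^{-j_i/j'}V_i\ge e^{-S}$, where
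\[
S=\sum_{\mu\in\cM(i)}\bigl(T_\mu^{\sigma_{\mu i}}-\log\pi_\mu+1/j'\bigr)\ge0 .
\]
Lemma \ref{volume} and Jensen's inequality give
\begin{equation}
e^{-\E S}\le4j'^2\rho+o(1). \label{jensen}
\end{equation}
By sign symmetry,
\[
N'\,\E S=\sum_\mu k_\mu\Bigl(\frac1{j'}+\frac{\E[n^+_\mu(T_\mu^+-\log\pi_\mu)]}{p_\mu}\Bigr).
\]

Consider one row, drop its index, and let $a_m=\Pb(n^+\ge m)$ for $m\ge1$. On $\{n^+\ge1\}$, the variable $\pi e^{-T^+}$ is distributed as Lebesgue measure on $(0,\pi)$. So the integral of $T^+-\log\pi$ over $\{n^+\ge m\}$ is at most $a_m\log(e/a_m)$. Summing over $m$ gives
\[
\E[n^+(T^+-\log\pi)]/p\le1+\log(1/p)+H_0,
\]
where $H_0$ is the entropy of the distribution $(a_m/p)_{m\ge1}$.

Under this distribution, $m-1$ has mean $\E[n^+(n^+-1)]/(2p)$, which is at most $x=p/2$. Comparison with a geometric law gives $e^{H_0}\le(1+x)(1+1/x)^x$. Moreover,
\[
(1+1/x)^x\le e^{\min(1,\sqrt x)}\le1+2\min(1,\sqrt x),
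\]
so $e^{H_0}\le(1+\sqrt{2p})^2$. Thus the last bound on the row is at most $\chi(1/p)$, where $\chi(y)=1+2\log(\sqrt y+\sqrt2)$.

The function $\chi$ is positive, increasing and concave. Since $\sum_\mu k_\mu\le jN$ and $\sum_\mu k_\mu/p_\mu\le2M/\rho$, we get
\[
\sum_\mu k_\mu\chi(1/p_\mu)\le jN\chi\bigl(2M/(j\rho N)\bigr).
\]
As $jN\le(j'+o(1))N'$, it follows that $\E S\le1+j'\chi(2\alpha/(j\rho))+o(1)$. Insert this into eq.\ (\ref{jensen}).
\end{proof}

\subsection{Regular matrices with entries $\pm1$}
\begin{proposition}\label{binary}
If $\bF$ is $(j,k)$-regular with non-zero entries $\pm1$, then $1+2\alpha/(j\rho)\ge(4ej^4\rho)^{-1/j}$.
\end{proposition}

\begin{proof}
Since $k>5j$, we can take $\hG=\sqrt{5/k}\,\bF$ in Lemma \ref{local}, and only $o(N)$ columns are deleted. For slowly growing $L$, all but $o(N)$ balls of radius $L+1$ are full regular trees.

We first make the rule the same at every row. A {\em chart} identifies a ball with the corresponding ball of the infinite $(j,k)$-regular tree, changing the signs of rows and columns so that all entries become positive. Average the functions $\Lambda_\mu$ over all rows and charts. A uniform chart at a uniform column restricts to a uniform chart at a uniform row. The exceptions are a fraction $o(1)$, and they are negligible by the second bound in (\ref{defect}). Since $\dist(\cdot,J(s))$ is convex, the averaged rule still satisfies the first bound in (\ref{defect}). We use it at all rows with full neighborhoods, use zero elsewhere, and then add the small Gaussians.

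For this rule, the law of $T_\mu^{\sigma_{\mu i}}$ given $s_i=1$ is the same for all $i\in\cI(\mu)$. It therefore equals the law $\nu$ of $T_\mu^+$ under the density $n_\mu^+/p$, where $p=j\rho/(2\alpha)$.

Take $j$ independent copies of $(T_\mu^{\sigma_{\mu i}})_\mu$ given $s_i=1$ as the rows of a $j\times j$ array. For all but $o(N)$ columns $i$, all copies lie in $\Omega_i$ with probability $1-o(1)$. The condition defining $\Omega_i$ is additive, so one of the $j$ cyclic diagonals then lies in $\Omega_i$ too. Each diagonal has the law $\nu^{\otimes j}$, whence $\nu^{\otimes j}(\Omega_i)\ge1/j-o(1)$.

As $\E(n_\mu^+)^2\le p+p^2$, Cauchy--Schwarz gives
\[
j^{-2}-o(1)\le V_i\,(1+1/p)^j .
\]
Now apply Lemma \ref{volume} with $j'=j$.
\end{proof}

\subsection{Large column weights}
Proposition \ref{general} becomes empty once $j$ is comparable to $\log(1/\rho)$. The following bound holds for all column weights.

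\begin{proposition}\label{logbound}
We have $\alpha\ge c\rho\log(1/\rho)$.
\end{proposition}

\begin{proof}
We may assume $\alpha\le1/40$. Take $\Lambda_\mu$ from Lemma \ref{local} and put
\[
h_{\mu i}=\E[\Lambda_\mu|s_i=1]=\E[\Lambda_\mu s_i]/\rho .
\]
By eq.\ (\ref{defect}), $\sum_i|1-\sum_\mu G_{\mu i}h_{\mu i}|=o(N)$. We will bias the neighbors of $i$ so that they push $U_i$ further than $s_i=1$ does.

Order each $\cI(\mu)$ by decreasing $|h_{\mu i}|$. Discard the columns that come among the first $\lceil1/(20\alpha)\rceil$ in some row. At least $(4/5-o(1))N$ columns remain. For each edge $(\mu,i)$ of such a column, we construct a function $W_{\mu i}\ge0$ of $(s_l)_{l\in\cI(\mu)\setminus i}$, of mean one and bounded independently of $N$, such that
\begin{gather}
G_{\mu i}\,\E[\Lambda_\mu W_{\mu i}]\ge(1+\theta)|G_{\mu i}h_{\mu i}|, \label{gain}\\
\sum_{i}\log\E W_{\mu i}^2\le C/\rho\quad\text{for every }\mu, \label{cost}
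\end{gather}
where $\theta=c\min(1,\rho/\alpha)$. Assume $G_{\mu i}>0$; otherwise replace $D$ by $-D$ below. If $h_{\mu i}=0$, take $W_{\mu i}=1$. We drop the index $\mu$ and let $n\ge2$ be the number of predecessors of $i$. For an odd function $D$, the positive part satisfies $\E[\Lambda D_+]=\E[\Lambda D]/2$.

{\em Case $n<4/\rho$.} Let $D=\sum_l\sgn(h_l)s_l$ over the predecessors, and let $W_i=D_+/\E D_+$. Exactly one term is non-zero with probability at least $cn\rho$, and terms of both signs occur with probability at least $c(n\rho)^2$. Hence
\[
cn\rho\le\E|D|\le n\rho(1-cn\rho).
\]
This gives $\E[\Lambda W_i]\ge n\rho|h_i|/\E|D|\ge(1+cn\rho)|h_i|$ and $\E W_i^2\le C/(n\rho)$. The logarithms of the latter bounds sum to at most $C/\rho$.

{\em Case $n\ge4/\rho$.} Let $h_*$ be the $\lceil4/\rho\rceil$-th largest $|h_l|$, and put
\begin{gather*}
D=\sum_{l\ne i}\sgn(h_l)\min(|h_l|,h_*)s_l,\qquad\tau^2=\E D^2,\\
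W_i=1+4|h_i|\tau^{-2}(D_+-\E D_+).
\end{gather*}
Since $\tau\ge2h_*\ge2|h_i|$ and $\E D_+\le\tau/2$, the function $W_i$ is non-negative and bounded. From $\E[\Lambda D]\ge\tau^2$ we get $\E[\Lambda W_i]\ge2|h_i|$. Also $\log\E W_i^2\le8h_i^2/\tau^2$. Here $\tau^2\ge\rho\sum_lh_l^2$, with $l$ running over all indices that fall in this case. These indices thus contribute at most $8/\rho$ to eq.\ (\ref{cost}).

By eq.\ (\ref{cost}) and Markov's inequality, there is a set $B$ of at least $N/2$ remaining columns with $\prod_\mu\E W_{\mu i}^2\le e^{C\alpha/\rho}$. The $W_{\mu i}$, $\mu\in\cM(i)$, are independent, so their product has mean one. Equation (\ref{defect}) then gives
\begin{equation}
\sum_{i\in B}\E\Bigl[U_i\prod_\mu W_{\mu i}\Bigr]\le|B|+o(N). \label{test}
\end{equation}

For each $\mu\in\cM(i)$, write this product as $W_{\mu i}+R_{\mu i}$, where $R_{\mu i}=W_{\mu i}(\prod_{\nu\ne\mu}W_{\nu i}-1)$. By eq.\ (\ref{gain}), the terms $W_{\mu i}$ contribute at least $(1+\theta)|B|-o(N)$ to eq.\ (\ref{test}). For fixed $\mu$, the $R_{\mu i}$ are orthogonal because the girth is large, and $\E R_{\mu i}^2\le e^{C\alpha/\rho}$. Their total contribution is therefore at most
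\[
\sum_\mu\bigl(5e^{C\alpha/\rho}\,\E\Lambda_\mu^2\bigr)^{1/2}\le\bigl(30e^{C\alpha/\rho}MN\bigr)^{1/2}
\]
in modulus. We conclude that $\theta^2\le C\alpha e^{C\alpha/\rho}$. With $m=\alpha/\rho$, this reads $1/\rho\le Cm\max(1,m^2)e^{Cm}$. Enlarging $C$ gives $1/\rho\le e^{Cm}$, as claimed.
\end{proof}

\subsection{Proofs of Theorems \ref{order} and \ref{sharp}}
The three bounds above are continuous in $\rho$, so they hold at the density $\rho_1$ itself. We now call that density $\rho$ and put $r=\rho^{1/j}$.

First let $r\to0$. For the lower bounds, we may assume $\alpha\le j\rho/r\le3r^2$. Then $\alpha<1/5$ and
\[
\rho^{-1/j'}=r^{5\alpha-1}=(1+o(1))/r,
\]
uniformly in $j\ge3$. The factors $(4ej'^2)^{-1/j'}$ and $(4ej^4)^{-1/j}$ are bounded below and tend to one as $j\to\infty$. Propositions \ref{general} and \ref{binary} thus give the lower bounds of Theorem \ref{sharp}. Equation (\ref{upper}) gives the matching upper bounds, as $\epsilon$ is arbitrary. The same estimates, with equal weights and $\epsilon=1/2$, prove Theorem \ref{order} when $r$ is at most an absolute constant $r_0\le1/2$.

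For $r>r_0$, the quantity $j(1/r-1)$ is within constant factors of $\log(1/\rho)$. The lower bound is then Proposition \ref{logbound}, or is trivial if $\alpha\ge1/5$. For the upper bound, let $j_1=\lfloor\log\rho/\log r_0\rfloor\le j$. If $j_1\ge3$, then $r_0^2\le\rho^{1/j_1}\le r_0$, and so
\[
\alpha_j(\rho)\le\alpha_{j_1}(\rho)\le C\rho\log(1/\rho).
\]
If $j_1<3$, then $\rho>r_0^3$ and the identity matrix suffices. \hfill$\square$

\section{Summary}
For locally tree-like matrices of bounded degree and signals with unbiased signs, we have determined the limit of the perfect $l_1$ recovery up to absolute constants, for all $j\ge3$ and $\rho\le1/2$. For $1\ll j\ll\log(1/\rho)$, we have found its leading constant and explicit matrices that attain it. These have graded entries and save a factor of $e$ over regular $\pm1$ matrices.

The results concern the $l_1$-norm minimization itself. They do not locate the threshold of the approximate algorithm of \cite{KW} at $(j,k)=(10,20)$. The exact constant for small fixed $j$, and the effect of allowing many short cycles at fixed $j$, are not determined here.

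\end{document}
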